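\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Ja}{J_{\alpha}}
\newcommand{\tJa}{\tilde{J}_{\alpha}}
\newcommand{\aw}{w_{\alpha}}
\newcommand{\Ge}{G_{\epsilon}}
\newcommand{\me}{m_{\epsilon}}
\newcommand{\bR}{{\bf R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Sharp Convexity Threshold for Extended Source Inversion
under the Discrepancy Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extended source inversion estimates the slowness of a homogeneous fluid
from one transmitted trace by minimizing data misfit plus a penalty on the
temporal spread of the source. For a fixed penalty weight the reduced
objective is never convex. In practice the weight is adjusted to hold the
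relative residual near a level $\epsilon$. Holding it exactly at
$\epsilon$ defines a single objective, which turns out to be strictly
convex in slowness for \emph{every} nonzero data trace if and only if
$\epsilon\le 1/4$. In this range an alternating update of weight and
slowness reduces the distance to the minimizer by the factor $4\epsilon$
per step, and any stationary point of the usual penalty function with
residual $\epsilon$ is its global minimizer. No monotone penalty multiplier
that vanishes at zero lag and is smooth elsewhere achieves a threshold
above $1/4$. If the noise level $\eta$ is at most $\epsilon$, the travel
time error is at most $1+\eta^2$ times the source support radius, which the
method does not need to know. The threshold is also determined exactly for
several traces that share one weight.
\end{abstract}

\section{Introduction}

Large inverse problems for wave equations are solved by local optimization,
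which can deliver only stationary points. For least-squares data fitting,
most of these are useless. Extended inversion enlarges the model until the
data can be fit, and penalizes the added degrees of freedom.
\citet{Symes21} analyzed this approach for perhaps the simplest problem that
needs it: recovery of a constant slowness and a short source wavelet from
a single transmitted trace. For data close to the response of a short
wavelet, he bounded the distance from the stationary points of the penalty
function to the true slowness.

That analysis holds the penalty weight $\alpha$ fixed, and it locates
stationary points without counting them. For fixed $\alpha$ the objective is
not convex \citep{Symes20}. Computations instead adjust $\alpha$ by a form of
the discrepancy principle \citep{Morozov84}, so that the data residual stays
near a prescribed level \citep{FuSymes17,SCM22}. The objective then changes
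as the iteration proceeds. \citet{SCM22} pose the resulting ``Discrepancy
Problem'', solve examples numerically, and point out that the theory does
not cover the performance of their algorithm.

This paper asks how many solutions the Discrepancy Problem has. The answer
requires no hypothesis about the origin of the data. If the prescribed
relative residual is at most 25\%, there is exactly one solution, and it
minimizes a strictly convex function. The trace may contain one arrival,
several arrivals, or only noise. At any larger residual, uniqueness fails
even for some noise-free data.

Earlier guarantees for alternatives to least squares assume more. Convexity
results for the Wasserstein misfit concern translates and dilates of a
signal, or data generated by special velocity models
\citep{EngquistYang20,MahankaliYang20}. The link between source extension and
travel time tomography is established for single-arrival data, in the limit
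of small weight and short wavelength \citep{Symes24,SCM24}. The device of
imposing data fit as a constraint and passing to a dual problem is not new:
\citet{Rizzuti20} use it for wavefield reconstruction inversion. There is
also a close analogy with robust statistics. The reduced penalty function is
the loss of \citet{GemanMcClure87}, averaged over the energy distribution of
the trace. The discrepancy principle fixes its scale much as in the
S-estimators of \citet{RousseeuwYohai84}, whose uniqueness has been studied
for symmetric unimodal distributions \citep{TatsuokaTyler00}. The nearest
results I know that need no such shape assumption concern a different
objective, the joint location and scale likelihood of the Cauchy and related
families \citep{Copas75,KentTyler91}.

The next two sections state the problem and construct the objective that the
discrepancy principle implicitly minimizes. I then prove its convexity
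(Theorem \ref{thm:convex}), global convergence of an alternating iteration
(Theorem \ref{thm:contract}), and a test for global optimality at fixed weight
(Theorem \ref{thm:cert}). The constant $1/4$ cannot be raised by changing the
penalty multiplier (Theorem \ref{thm:sharp}). The unique solution obeys an
error bound in which noise enters only at second order (Theorem
\ref{thm:error}).

The proofs use the fact that the modeling operator is a time shift depending
linearly on the model. The Appendix treats several traces and parameters
under the same restriction. With one weight per trace, convexity persists up
to $1/4$. With a common weight the threshold is generally smaller, and
Theorem \ref{thm:multi} gives its exact value.

\section{An Acoustic Transmission Inverse Problem}

I follow the notation of \citet{Symes21}. A point source with wavelet
$w\in W=L^2(\bR)$, in a fluid of slowness $m$, produces at distance $r$ the
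pressure trace
\begin{equation}
F[m]w(t)=\frac{1}{4\pi r}\,w(t-mr),
\end{equation}
regarded as an element of $D=L^2([t_{\min},t_{\max}])$. The physical slownesses
form an interval $M=[m_{\min},m_{\max}]$ with $rM\subset(t_{\min},t_{\max})$.
Every formula below makes sense for all real $m$, and $m$ ranges over $\bR$
unless $M$ is mentioned. Let $W_\lambda$ be the set of wavelets supported in
$[-\lambda,\lambda]$. Throughout, $d\in D$ is nonzero and $0<\epsilon<1$.

\begin{quote}
{\bf Inverse Problem:} given $d$, $\epsilon$ and $\lambda>0$, find
$(m,w)\in M\times W_\lambda$ with $\|F[m]w-d\|\le\epsilon\|d\|$.
\end{quote}

Extended source inversion replaces the support constraint by a penalty. Let
the multiplier $a$ be continuous, with $a(0)=0$ and $a(t)>0$ for $t\ne0$. Set
\begin{equation}
e[m,w;d]=\frac{\|F[m]w-d\|^2}{2\|d\|^2},\qquad
g[w;d]=\frac{\|aw\|^2}{2\|d\|^2},\qquad
\Ja=e+\alpha^2g .
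\end{equation}
For $\alpha>0$, let $\aw[m;d]$ minimize $\Ja$ over $w$, and let $\tJa[m;d]$
be the minimum value. The \emph{standard multiplier} is $a(t)=|t|$.
(\citet{Symes21} truncates it at a level that is inactive for $m\in M$.)

\begin{quote}
{\bf Discrepancy Problem:} given $d$ and $\epsilon$, find $m$ and $\alpha>0$
so that $m$ is a stationary point of $\tJa[\cdot;d]$ and
$e[m,\aw[m;d];d]=\epsilon^2/2$.
\end{quote}

\noindent{\bf Remark:} \citet{SCM22} allow $e$ to lie in an interval
$(e_-,e_+)$. Their solution set is the union of those defined here, over the
corresponding values of $\epsilon$.

\section{The Discrepancy Objective}

Write
\begin{equation}
s=mr,\qquad \beta=4\pi r\alpha,\qquad b=\beta^2,\qquad
k=\frac{1}{1+b\,a(t-s)^2},\qquad q=1-k,
\end{equation}
and denote the mean over the energy distribution of the data by
\[
E[f]=\frac{1}{\|d\|^2}\int_{t_{\min}}^{t_{\max}}dt\,f(t)\,d(t)^2 .
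\]
The minimizer $\aw$ vanishes at times that do not affect the trace. In terms of
$u=F[m]w$, it is found by minimizing $(u-d)^2+b\,a(t-s)^2u^2$ for each $t$.
This gives the formulas of \citet[Propositions 2 and 3]{Symes21}:
\begin{equation}
\label{eqn:basic}
F[m]\aw[m;d]=kd,\qquad 2e[m,\aw[m;d];d]=E[q^2],\qquad 2\tJa[m;d]=E[q].
\end{equation}

Define the \emph{discrepancy objective} to be the least penalty compatible with
the prescribed fit:
\begin{equation}
\Ge[m;d]=\inf\{g[w;d]:\ \|F[m]w-d\|\le\epsilon\|d\|\}.
\end{equation}
It is convenient to rescale, writing $\Ge[m;d]=(4\pi r)^2G(mr)$, and to set
\begin{equation}
\label{eqn:phi}
\Phi(s,b)=\frac{E[q]-\epsilon^2}{2b}.
\end{equation}

\begin{proposition}
\label{prop:dual}
For each $s$ there is exactly one $b=b(s)>0$ with $E[q^2]=\epsilon^2$, and
\begin{equation}
G(s)=\max_{b>0}\Phi(s,b)=\Phi(s,b(s)).
\end{equation}
For the standard multiplier, $b(\cdot)$ and $G$ are smooth, and $(m,\alpha)$
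solves the Discrepancy Problem if and only if $G'(s)=0$ and $b=b(s)$.
\end{proposition}

\begin{proof}
For $t\ne s$, $q$ increases strictly from $0$ to $1$ as $b$ runs over
$(0,\infty)$, and $b\,\partial_bq=q-q^2$. So $b(s)$ exists and is unique, and
\begin{equation}
\label{eqn:phib}
\Phi_b=\frac{\epsilon^2-E[q^2]}{2b^2}
\end{equation}
shows that it maximizes $\Phi(s,\cdot)$. Any $w$ that meets the constraint
satisfies $\alpha^2g\ge\tJa-\epsilon^2/2$, that is,
$g\ge(4\pi r)^2\Phi(s,b)$. Equality holds for $b=b(s)$ and $w=\aw[m;d]$.

For $a=|t|$, $q$ is smooth in $(t,s,b)$ and $\partial_bE[q^2]>0$, so the implicit
function theorem applies. Finally $G'(s)=\Phi_s(s,b(s))$, which is a positive
multiple of $d\tJa/dm$.
\end{proof}

\section{Stationary Points}

In this section $a(t)=|t|$. With $z=\beta(t-s)$ one has $k=(1+z^2)^{-1}$ and
$q=z^2k$, and
\begin{equation}
\label{eqn:phis}
\Phi_s=-E[(t-s)k^2],\qquad \Phi_{ss}=E[k^2(1-4q)].
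\end{equation}
The function $q$ takes each value at most twice, and $k^2$ is a strictly
decreasing function of $q$. So $(q(t)-q(t'))(k(t)^2-k(t')^2)<0$ for almost all
$(t,t')$. Averaging in both variables gives the first of the inequalities
\begin{equation}
\label{eqn:cheb}
\frac{E[k^2q]}{E[k^2]}<E[q]<E[q^2]^{1/2}.
\end{equation}
The second is the Cauchy--Schwarz inequality, which is strict since $q$ is not
constant on any set of positive measure.

Equations \ref{eqn:phis} and \ref{eqn:cheb} contain the main idea: $\tJa$ can
have negative curvature only where the relative residual exceeds $1/4$. The
discrepancy principle keeps the iterate away from such places. The next
result accounts for the variation of the weight.

\begin{proposition}
\label{prop:deriv}
Let $b=b(s)$, and let primes denote total derivatives in $s$. Set
\[
N=E[k^2],\qquad \ip{f_1}{f_2}=\frac{E[k^3f_1f_2]}{N},\qquad
\gamma=\frac{\beta'}{\beta^2},\qquad y=z-\gamma z^2 .
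\]
Then
\begin{enumerate}
\item $k'=2\beta k^2y$ and $\ip{z^2}{y}=0$;
\item $\ip{y}{y}+\gamma^2\ip{z^2}{z^2}=\ip{z}{z}<\epsilon$;
\item $G''=N(1-4\ip{y}{y})$;
\item $1-\epsilon<E[k]$ and $E[k]^2\le N\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $z'=-\beta(1-\gamma z)$, we have $k'=-2k^2zz'=2\beta k^2y$.
Differentiation of $E[q^2]=\epsilon^2$ gives
$0=E[qk']=2\beta N\ip{z^2}{y}$, which completes item 1. Thus $z=y+\gamma z^2$
is an orthogonal decomposition. Also $\ip{z}{z}=E[k^2q]/N<\epsilon$ by
\ref{eqn:cheb}, which proves item 2. Differentiation of $G'=-E[(t-s)k^2]$ gives
\[
G''=N-4E[k^3zy]=N(1-4\ip{z}{y})=N(1-4\ip{y}{y}).
\]
Item 4 follows from $E[k]=1-E[q]$, inequality \ref{eqn:cheb}, and $0<k\le1$.
\end{proof}

\begin{theorem}
\label{thm:convex}
Suppose that $0<\epsilon\le1/4$. Then for every nonzero $d\in D$ and every $m$,
\begin{equation}
\label{eqn:convex}
(1-\epsilon)^2(1-4\epsilon)<\frac{1}{(4\pi r^2)^2}\,
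\frac{d^2}{dm^2}\Ge[m;d]\le1 .
\end{equation}
The Discrepancy Problem has exactly one solution $(\me,\alpha_\epsilon)$, and
$\me$ is the global minimizer of $\Ge[\cdot;d]$.
\end{theorem}

\begin{proof}
The middle term in \ref{eqn:convex} is $G''(s)$, so the bounds follow from items
2--4 of Proposition \ref{prop:deriv}. By \ref{eqn:phis},
$G'(t_{\min})<0<G'(t_{\max})$. Hence $G'$ has exactly one zero, and Proposition
\ref{prop:dual} finishes the proof.
\end{proof}

A simple form of the discrepancy algorithm computes $\me$. Given $m_i$, choose
the weight that makes the relative residual equal to $\epsilon$, and let $w_i$
be the corresponding wavelet. Then transfer the mean time lag of $w_i$ to the
travel time:
\begin{equation}
\label{eqn:iter}
m_{i+1}=m_i+\frac1r\,\frac{\int dt\,t\,w_i(t)^2}{\int dt\,w_i(t)^2}.
\end{equation}
This is a gradient step for $\tJa$ with an explicit step length. In statistical
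terms it is iterative reweighting, with the scale updated at each step.

\begin{theorem}
\label{thm:contract}
Suppose that $0<\epsilon\le1/4$. For every nonzero $d\in D$ and every $m_0$, the
iteration \ref{eqn:iter} satisfies
\[
|m_i-\me|\le(4\epsilon)^i\,|m_0-\me| .
\]
\end{theorem}

\begin{proof}
In the variable $s$, the iteration map is $T(s)=s-G'/N$, and it fixes $\me r$. It
suffices to show that $|T'|\le4\epsilon$. Set
\[
\bar z=\frac{E[k^2z]}{N}=\ip{1+z^2}{z},\qquad
S=\frac{E[k^2z^2]}{N}=\ip{1+z^2}{z^2},\qquad C=\ip{z^2}{z^2}.
\]
Then $G'/N=-\bar z/\beta$ and $N'=4\beta N\ip{1}{y}$. By Proposition
\ref{prop:deriv},
\begin{equation}
\label{eqn:tprime}
T'=1-\frac{G''}{N}+\frac{G'N'}{N^2}=4\left(\ip{y}{y}-\bar z\ip{1}{y}\right).
\end{equation}
Item 4 of the same proposition gives
\begin{equation}
\label{eqn:sbound}
1+S=\ip{1+z^2}{1+z^2}=\frac{E[k]}{N}\le\frac{1}{1-\epsilon}.
\end{equation}

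For the upper bound, orthogonality yields
$\ip{1}{y}=\ip{1+z^2}{y}=\bar z-\gamma S$. Therefore
\[
\tfrac14T'=\ip{z}{z}-\left(C\gamma^2-S\gamma\bar z+\bar z^2\right).
\]
By Cauchy--Schwarz and \ref{eqn:sbound}, $S^2\le(1+S)C\le4C$. So the quadratic
form in parentheses is nonnegative, and $T'<4\epsilon$.

For the lower bound, $\ip{1}{1}\le1$ implies $|\ip{1}{y}|\le\ip{y}{y}^{1/2}$,
and $\bar z^2\le S$ by Cauchy--Schwarz. Completing the square in
\ref{eqn:tprime},
\[
T'\ge-\bar z^2\ge-S\ge-\frac{\epsilon}{1-\epsilon}>-4\epsilon .\qedhere
\]
\end{proof}

The same inequalities give a test for global optimality of the original
nonconvex objective, however the weight and the stationary point were obtained.

\begin{theorem}
\label{thm:cert}
For every nonzero $d\in D$ and every $\alpha>0$,
\begin{enumerate}
\item the set $\{m:\tJa[m;d]\le1/8\}$ is an interval, possibly empty, on which
$d^2\tJa/dm^2>0$;
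\item if $m$ is a stationary point of $\tJa[\cdot;d]$ and
$\|F[m]\aw[m;d]-d\|\le\frac14\|d\|$, then $m$ is the unique global minimizer of
$\tJa[\cdot;d]$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set in item 1 is defined by $E[q]\le1/4$. There \ref{eqn:phis} and
\ref{eqn:cheb} give $\partial_s^2E[q]=2b\,\Phi_{ss}>0$.

To see that it is connected, define the smooth function $\hat b(s)$ by
$E[q]=1/4$. At any critical point of $\hat b$,
\[
\hat b''=-\frac{\partial_s^2E[q]}{\partial_bE[q]}<0 .
\]
So $\hat b$ has no local minimum, and its minimum over any compact interval is
attained at an endpoint. Consequently $\{s:\hat b(s)\ge b\}$ is an interval.
Since $E[q]$ increases with $b$, this is the set in question.

Under the hypotheses of item 2, $E[q]<E[q^2]^{1/2}\le1/4$. So $m$ lies in the
interval of item 1 and is the unique minimizer there. Outside the interval,
$\tJa>1/8$.
\end{proof}

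\noindent{\bf Remark:} Suppose that the algorithm of \citet{SCM22} is run with
$e_+\le1/32$. After each weight update $e\le e_+$, so the current slowness lies
in the interval of item 1. Thus every slowness update begins in the convex well
around the global minimizer of the current objective, whatever the initial
guess.

\medskip
\noindent{\bf Remark:} One example shows that the constants are sharp. Let $d^2$
be even about $s$ and supported where $\tau\le|t-s|\le(1+\sigma)\tau$. At $s$,
symmetry gives $G'=\bar z=\gamma=0$. On the support of $d$ the oscillation of $q$
is $O(\sigma)$, so $q=\epsilon+O(\sigma)$ there. As $\sigma\to0$,
\[
G''=\Phi_{ss}\to(1-\epsilon)^2(1-4\epsilon),\qquad T'\to4\epsilon,\qquad
\tJa\to\epsilon/2 .
\]
Hence the lower bound in \ref{eqn:convex} and the factor $4\epsilon$ cannot be
improved. If $\epsilon>1/4$ and $\sigma$ is small, then $s$ is a strict local
\emph{maximizer} of both $G$ and $\tJa$. The Discrepancy Problem then has at
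least three solutions, and neither constant in Theorem \ref{thm:cert} can be
increased.

\section{Other Penalty Multipliers}

The example just given depends on the inflection point of $z^2/(1+z^2)$, and one
might hope to move that point by changing $a$. This can be done only by
flattening $a$ at the origin, and a flat multiplier fails on data with three
pulses.

\begin{theorem}
\label{thm:sharp}
Suppose that
\begin{enumerate}
\item $a$ is continuous, $a(0)=0$, and $a(t)>0$ for $t\neq0$;
\item in a punctured neighborhood of $0$, $a$ is of class $C^2$ and $ta'(t)>0$;
\item $1/4<\epsilon<1$, $\mu>0$, and $m_*$ is interior to $M$.
\end{enumerate}
Then there is a smooth $w_*\in W_\mu$ such that, for the noise-free data
$d=F[m_*]w_*$, the function $\Ge[\cdot;d]$ has local minimizers $m_-<m_*<m_+$
interior to $M$, with $\Ge[m_\pm;d]<\Ge[m_*;d]$.
\end{theorem}

\begin{proof}
Measure both $t$ and $s$ from $m_*r$. Choose $0<\tau<\mu$ so that hypothesis 2
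holds for $0<|t|\le3\tau$, and so that $|s|\le2\tau$ corresponds to slownesses in
$M$. For a positive measure $\nu$ of mass at most $1$ on $[-\tau,\tau]$, define
$\Phi^\nu$ by \ref{eqn:phi}, with $\int q\,d\nu$ in place of $E[q]$. Let
$G^\nu=\sup_b\Phi^\nu$.

\emph{Step 1: point masses suffice.} With $c=1/b$,
\[
2\Phi^\nu=\int\frac{c\,a(t-s)^2}{c+a(t-s)^2}\,d\nu(t)-c\,\epsilon^2 .
\]
The integrand extends continuously to $c=0$ and is at most $a(t-s)^2$. So for
$|s|\le2\tau$ the supremum may be taken over a fixed compact interval of
$c\ge 0$. It follows that $G^\nu(s)$ is continuous in $s$, and continuous under
weak convergence of $\nu$.

Suppose that $0$ is a strict local maximizer of $G^\nu$, for some finitely
supported probability measure $\nu$ on $(-\tau,\tau)$. Fix $0<\sigma<\tau$ with
$G^\nu(\pm\sigma)<G^\nu(0)$. Approximate $\nu$ weakly by $d^2\,dt/\|d\|^2$, with
$d\in C_c^\infty(-\tau,\tau)$, closely enough that $G(\pm\sigma)<G(0)$. Such data
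are noise-free. By hypothesis 2, $G$ is nondecreasing on $[\tau,2\tau]$. So its
minimum over $[0,2\tau]$ is attained in $(0,\tau]$ and is less than $G(0)$. The
same argument applies on the left. It remains to construct $\nu$.

\emph{Step 2: two masses.} For $0<h<h_0=\min(a(\tau),a(-\tau))$, let $t_-<0<t_+$
be the solutions of $a(t)=h$ in $(-\tau,\tau)$. Set
\[
v_\pm(h)=|a'(t_\pm)|,\qquad V=v_++v_-,\qquad\mbox{so that}\qquad
\frac{dv_\pm}{dh}=\frac{a''(t_\pm)}{v_\pm}.
\]
Given $\theta\in[\epsilon,1)$, put $\rho=\epsilon^2/\theta^2\le1$ and
\[
\nu_1=\frac{\rho}{V}\left(v_-\delta_{t_+}+v_+\delta_{t_-}\right).
\]
Choose $b_0$ so that $q=\theta$ at both points when $s=0$. Then
$\int q^2d\nu_1=\epsilon^2$. By \ref{eqn:phib}, $b_0$ maximizes
$\Phi^{\nu_1}(0,\cdot)$, and the maximizer is a $C^2$ function of $s$ near $0$. The
masses were chosen so that $\Phi^{\nu_1}_s=-\int aa'k^2\,d\nu_1$ vanishes at $s=0$
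for \emph{every} $b$. Hence $(G^{\nu_1})'(0)=0$, the mixed derivative
$\Phi^{\nu_1}_{sb}$ vanishes at $s=0$, and
\begin{align}
(G^{\nu_1})''(0)=\Phi^{\nu_1}_{ss}(0,b_0)
&=\int k^2\left(aa''+(1-4q)(a')^2\right)d\nu_1\nonumber\\
&=\rho(1-\theta)^2\,\frac{v_+v_-}{V}
\left(h\frac{dV}{dh}-(4\theta-1)V\right).
\label{eqn:twomass}
\end{align}
If $h\,dV/dh<(4\epsilon-1)V$ for some $h\in(0,h_0)$, take $\theta=\epsilon$. Then
$\rho=1$, and $\nu=\nu_1$ has the required property.

\emph{Step 3: three masses.} Otherwise $h^{1-4\epsilon}V$ is nondecreasing, so
$V=O(h^{4\epsilon-1})$ as $h\to0$. Because $\epsilon>1/4$, this forces
\begin{equation}
\label{eqn:flat}
a(t)=o(|t|),\qquad t\to0 .
\end{equation}
On the other hand, $h\,dV/dh<3V$ for some $h\in(0,h_0)$. If not, the same
reasoning would give $|a'|=O(a^3)$. Then $a^{-2}$ would have a bounded derivative
near $0$, contradicting $a(0)=0$. Fix such an $h$, and choose
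$\theta\in[\epsilon,1)$ so close to $1$ that \ref{eqn:twomass} is negative. Let
$\nu=\nu_1+(1-\rho)\delta_0$. Since $q/b\le a^2$,
\[
G^\nu(s)\le G^{\nu_1}(s)+\tfrac12a(-s)^2,
\]
with equality at $s=0$. The last term is $o(s^2)$ by \ref{eqn:flat}. So $0$ is a
strict local maximizer of $G^\nu$.
\end{proof}

\noindent{\bf Remark:} Among the powers $a=|t|^\kappa$, only $\kappa=1$ reaches the
threshold $1/4$. Here $h\,dV/dh=(1-1/\kappa)V$. For $\kappa<1$, Step 2 gives
multiple minimizers whenever $\epsilon>\frac12-\frac1{4\kappa}$, a number less
than $1/4$. For $\kappa>1$, \ref{eqn:flat} holds automatically, and Step 3 gives
multiple minimizers for \emph{every} $\epsilon\in(0,1)$.

\section{Error Bounds}

Return to the standard multiplier, and suppose now that the data do come from a
short wavelet.

\begin{theorem}
\label{thm:error}
Suppose that
\begin{enumerate}
\item $d=d_*+n$, with $d_*=F[m_*]w_*$, $m_*\in M$ and $w_*\in W_\mu$;
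\item $\|n\|\le\eta\max(\|d\|,\|d_*\|)$;
\item $\eta\le\epsilon\le1/4$.
\end{enumerate}
Then
\begin{equation}
\label{eqn:error}
|\me-m_*|\le(1+\eta^2)\,\frac{\mu}{r}.
\end{equation}
\end{theorem}

\begin{proof}
Let $I=[m_*r-\mu,m_*r+\mu]$, and let $P=1-E[{\bf 1}_I]$ be the fraction of data
energy outside $I$. Let $\phi$ be the angle between $d$ and $d_*$. Every multiple
of $d_*$ vanishes outside $I$, so $P\le\sin^2\phi$. Also
$\|n\|\ge\max(\|d\|,\|d_*\|)\sin\phi$. Thus $P\le\eta^2$.

Evaluate all quantities at the solution of the Discrepancy Problem, where
\begin{equation}
\label{eqn:two}
E[zk^2]=0,\qquad E[z^4k^2]=\epsilon^2 .
\end{equation}
Assume that $\Delta=|\me-m_*|r>\mu$, since otherwise there is nothing to prove.
After changing the sign of $z$ if necessary,
\[
0<z_0=\beta(\Delta-\mu)\le z\le z_1=\beta(\Delta+\mu)\quad\mbox{on }I .
\]

First I claim that $z_1>\sqrt2$. The function
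\[
\chi=(z^4-2\sqrt2\,z)k^2=1-(1+\sqrt2\,z)^2k^2
\]
is at most $1$ everywhere, and is negative for $0<z<\sqrt2$. By \ref{eqn:two},
$E[\chi]=\epsilon^2$. If $z_1\le\sqrt2$, then $\chi<0$ almost everywhere on $I$.
This gives $\epsilon^2<P\le\eta^2$, contrary to hypothesis 3.

Next, $|z|k^2\le3\sqrt3/16$ for all $z$. So the first equation in \ref{eqn:two}
implies
\[
z_0\,E[k^2{\bf 1}_I]\le E[zk^2{\bf 1}_I]\le\frac{3\sqrt3}{16}\,\eta^2 .
\]
Since $k=1-q$, the triangle inequality gives
\[
E[k^2{\bf 1}_I]^{1/2}\ge\sqrt{1-\eta^2}-\epsilon\ge\frac{\sqrt{15}-1}{4}
>\frac1{\sqrt2}.
\]
Combining these estimates,
\[
\frac{\Delta-\mu}{\Delta+\mu}=\frac{z_0}{z_1}
\le\frac{3\sqrt3}{8\sqrt2}\,\eta^2\le0.46\,\eta^2 .
\]
As $\eta^2\le1/16$, it follows that
$\Delta/\mu\le1+0.92\,\eta^2/(1-0.46\,\eta^2)\le1+\eta^2$.
\end{proof}

\begin{corollary}
Suppose that $\epsilon\le1/4$, and that the Inverse Problem has a solution with
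error level $\epsilon$ and support radius $\mu$. Let $m$ be the point of $M$
nearest to $\me$, let $\lambda=(2+\epsilon^2)\mu$, and set
$w(t)=4\pi r\,{\bf 1}_{[-\lambda,\lambda]}(t)\,d(t+mr)$, with $d$ extended by zero.
Then $(m,w)$ solves the Inverse Problem with support radius $\lambda$ and the same
error level $\epsilon$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:error} to the assumed solution, with $\eta=\epsilon$.
Projection onto $M$ does not increase the distance to $m_*$, so
$I\subset[mr-\lambda,mr+\lambda]$. On the latter interval $F[m]w=d$, and elsewhere
$F[m]w=0$. Hence $\|F[m]w-d\|^2\le P\|d\|^2\le\epsilon^2\|d\|^2$.
\end{proof}

\noindent{\bf Remark:} The corresponding factor in \citet[Theorem 5]{Symes21} is
$1+2\eta+O(\eta^2)$, over a wider range of $\eta$. That theorem is stated for all
$\alpha>0$, but its proof selects a weight that depends on $\mu$, and some
restriction on the weight is necessary. Indeed, by \ref{eqn:basic},
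$\beta(1-2\tJa)/\pi$ is the Poisson integral of $d^2/\|d\|^2$ at height $1/\beta$.
For continuous $d$ supported inside the recording interval, it tends uniformly to
$d^2/\|d\|^2$ as $\alpha\to\infty$. So any isolated noise pulse, however weak,
eventually carries a local minimizer of $\tJa$. Theorem \ref{thm:error} shows that
the discrepancy principle finds a safe weight without knowledge of $\mu$.

\medskip
\noindent{\bf Remark:} The hypothesis $\eta\le\epsilon$ cannot be relaxed. Place noise
with energy fraction $\eta^2>\epsilon^2$ in a fixed interval
$[m_*r+\tau,m_*r+2\tau]$, and let $\mu\to0$. If $\me\to m_*$ along some sequence,
then $E[q^2]=\epsilon^2<\eta^2$ keeps $b$ bounded. The contribution of the noise to
$E[(t-s)k^2]$ then stays above a positive constant, while that of the signal tends
to zero. This contradicts stationarity, so no bound proportional to $\mu$ holds.

\section*{APPENDIX: SEVERAL TRACES AND SEVERAL PARAMETERS}

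Consider $L$ traces, each with its own extended wavelet:
\[
F_j[m]w_j(t)=\sigma_j\,w_j(t-\ell_j\cdot m),\qquad m\in\bR^p,\quad j=1,\dots,L .
\]
The amplitudes $\sigma_j>0$ are fixed, and the vectors $\ell_j$ span $\bR^p$. This
model is exact for several receivers in a homogeneous fluid, with or without an
unknown origin time. It also describes straight-ray tomography. It does not cover
bent rays, for which travel time is nonlinear in the model.

Penalize $w_j$ with the multiplier $\omega_j|t|$, $\omega_j>0$, and set
$c_j=\omega_j/\sigma_j$. Let $P_j=\|d_j\|^2/\|d\|^2>0$ be the energy fractions of the
traces, where $\|d\|^2=\sum_j\|d_j\|^2$.

Suppose first that each trace has its own weight, chosen to make its relative
residual $\epsilon$. The objective is then $\sum_jP_jc_j^2G_j(\ell_j\cdot m)$, with
$G_j$ the single-trace function for $d_j$. By Theorem \ref{thm:convex} it is strictly
convex for all data when $\epsilon\le1/4$, for any $L$ and $p$.

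Now suppose that only the total residual is constrained, which corresponds to one
common weight, as in \citet{SCM24}. Call the resulting objective $\Ge$. Put
\[
f(\theta)=(1-\theta)^2(1-4\theta),\qquad \xi_j=\xi_j(v)=c_j\,\ell_j\cdot v,
\]
and define $\epsilon_*\ge0$ by
\begin{equation}
\label{eqn:estar}
\epsilon_*^2=\min\Big\{\sum_jP_j\theta_j^2:\ \theta\in[0,\tfrac12]^L,\ |v|=1,\
\sum_jP_j\xi_j^2f(\theta_j)\le0\Big\}.
\end{equation}

\begin{theorem}
\label{thm:multi}
Fix the energy fractions $P_j$.
\begin{enumerate}
\item If $0<\epsilon\le\epsilon_*$, the Hessian of $\Ge$ is positive definite
everywhere, for all data with these energy fractions.
\item If $\epsilon_*<\epsilon<1$, and all $\ell_j\cdot m_0$ lie in
$(t_{\min},t_{\max})$, then for some such data $m_0$ is a stationary point of $\Ge$
with a direction of negative curvature.
\item The threshold satisfies
\[
\frac14\min_{|v|=1}\frac{\sum_jP_j\xi_j^2}{(\sum_jP_j\xi_j^4)^{1/2}}
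\le\epsilon_*\le\frac14\min_{|v|=1}\Big(\sum_{j:\,\xi_j\ne0}P_j\Big)^{1/2}.
\]
It equals $1/4$ if and only if, for each $v$, $\xi_j^2$ is independent of $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b=\alpha^2$, and on trace $j$ let $k=(1+bc_j^2(t-\ell_j\cdot m)^2)^{-1}$ and
$q=1-k$. Let $E_j$ be the energy mean on that trace, and $E=\sum_jP_jE_j$. The proof
of Proposition \ref{prop:dual} gives $\Ge=\max_b\Phi$, with a smooth maximizer $b(m)$.
As in \ref{eqn:phis},
\[
\partial_v^2\Phi=\sum_jP_j\xi_j^2E_j[f(q)].
\]
Since $\Ge\ge\Phi(\cdot,b(m))$, with equality at $m$, we have
$\partial_v^2\Ge\ge\partial_v^2\Phi$ at $m$. Also
$f'(\theta)=-6(1-\theta)(1-2\theta)$. So $f$ is convex and decreasing on $[0,\frac12]$,
and $\theta\mapsto f(\min(\theta,\frac12))$ is a convex minorant of $f$ on $[0,1]$.

1. Let $\theta_j=\min(E_j[q],\frac12)$. Jensen's inequality gives
$E_j[f(q)]\ge f(\theta_j)$. By \ref{eqn:cheb},
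$\sum_jP_j\theta_j^2<E[q^2]=\epsilon^2\le\epsilon_*^2$. So the last constraint in
\ref{eqn:estar} fails for every unit $v$, and $\partial_v^2\Phi>0$.

2. There exist a unit $v$ and $\theta\in(0,1)^L$ with
\begin{equation}
\label{eqn:bad}
\sum_jP_j\theta_j^2=\epsilon^2,\qquad \sum_jP_j\xi_j^2f(\theta_j)<0 .
\end{equation}
For $\epsilon\ge\frac12$, take $\theta_j=\epsilon$. Otherwise start from a minimizer in
\ref{eqn:estar}, and move $\theta$ along the segment to $(\frac12,\dots,\frac12)$. The
second sum is convex on this segment, nonpositive at its start and negative at its
end. So it is negative after the start. The first sum passes through $\epsilon^2$.

Define $\tau_j>0$ by $b_0c_j^2\tau_j^2=\theta_j/(1-\theta_j)$, with $b_0$ so large that
the times $\ell_j\cdot m_0\pm\tau_j$ lie inside the recording interval. Let $d_j$
consist of two narrow pulses at these times, even about $\ell_j\cdot m_0$, with
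$\|d_j\|^2=P_j$. By symmetry, the gradients in $m$ of $\Phi$ and of $b(m)$ vanish at
$m_0$. So $m_0$ is stationary, and $\partial_v^2\Ge=\partial_v^2\Phi$ there. As the
pulses narrow, $b(m_0)\to b_0$, and $\partial_v^2\Phi$ tends to the negative sum in
\ref{eqn:bad}.

3. Let $(\theta,v)$ satisfy the constraints in \ref{eqn:estar}. Jensen's inequality,
with weights proportional to $P_j\xi_j^2$, shows that the weighted mean of the
$\theta_j$ is at least $1/4$. That is,
$\sum_jP_j\xi_j^2\theta_j\ge\frac14\sum_jP_j\xi_j^2$. Cauchy--Schwarz now gives the
lower bound. For the upper bound, take $\theta_j=1/4$ where $\xi_j\ne0$, and
$\theta_j=0$ elsewhere.

If $\xi_j^2$ is always independent of $j$, both bounds equal $1/4$. If it is not, then
for some $v$ there is a $\zeta\in\bR^L$ with
$\sum_jP_j\xi_j^2\zeta_j>0>\sum_jP_j\zeta_j$. Since $f(1/4)=0$ and $f'(1/4)<0$, the
point $\theta_j=\frac14+h\zeta_j$ satisfies the constraints for small $h>0$, and has
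$\sum_jP_j\theta_j^2<1/16$.
\end{proof}

For receivers at distances $r_j$ in a homogeneous fluid,
$|\xi_j|=4\pi r_j^2\omega_j$. A common weight therefore retains the threshold $1/4$
precisely when the multipliers are proportional to $|t|/r_j^2$. Using the same
multiplier on all traces lowers it, unless the distances are equal. For $p\ge2$ some
direction has $\xi_1=0$, and no choice of the $\omega_j$ retains it. If some model
perturbation affects traces carrying only a fraction $P$ of the energy, the threshold
is at most $\sqrt P/4$, because a common weight allows the whole residual to
concentrate on those traces. Applying the discrepancy principle trace by trace
prevents this.

\end{document}
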